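**Research Article**

Claude

*Autonomous unpublished manuscript*

# Distributed Gradient Descent over Time-Varying Graphs: The Optimal Rate over All Prescribed Gain and Step-Size Schedules

We consider the distributed gradient method over time-varying graphs, in which each agent stores only its current estimate. The consensus gain and the step-size of each round may be arbitrary real numbers, common to all agents and chosen in advance. The local costs are smooth and convex, and their average is strongly convex with condition number $\kappa>2$. Gradients are exact, and there is no constraint. We prove that no schedule converges geometrically: the best worst-case error of the last iterate after $\Gamma$ rounds is $\exp(-\Theta(\sqrt\Gamma))$. For quadratic costs and graph Laplacians with nonzero eigenvalues in $[1/\chi,1]$, $\chi>1$, this error is $\exp(-(1+o(1))\sqrt{2AB\Gamma})$, where $A=\ln\frac{\chi+1}{\chi-1}$ and $B=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. The lower bound holds for eight agents in dimension two, and its order carries over to deterministic anonymous weight-balancing and push-sum rules. By contrast, two stored vectors are known to give geometric convergence.

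## 1. Introduction

This paper asks how fast a network can minimize a sum of private cost functions when each agent stores one copy of the decision variable. Such problems occur in machine learning, resource allocation, and sensor networks. When the variable is large, the number of stored copies determines the memory an agent needs.

The basic algorithm of this kind is due to Nedić and Ozdaglar [2]. It was extended to directed graphs by weight-balancing [3] and by push-sum [4]. Zhu et al. [1] proposed a weight-balancing version for time-varying directed graphs, with projections and noisy subgradients. Without these last two features, their update is

$$
\mathbf u_i(t+1)=\big(1-w_i(t)d_i^{\rm out}(t)\big)\mathbf u_i(t)+\sum_{j\in\mathcal N_i^{\rm in}(t)}w_j(t)\mathbf u_j(t)-\alpha(t)\nabla g_i(\mathbf u_i(t)).\tag{1}
$$

They state sublinear rates close to the centralized ones and conclude that time variation leaves these rates unchanged. This raises the question of how close an update of this form can come to centralized performance when its coefficients are chosen as well as possible. The smooth strongly convex problem is a demanding test, because centralized gradient descent solves it at a geometric rate.

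Particular schedules are well understood. A constant step-size leaves a bias [5], and polynomially decaying step-sizes obey sublinear lower bounds [6]. Inserting more and more consensus rounds between gradient steps [6–8] reaches accuracy $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ communications [8].

EXTRA and gradient tracking need only $O(\ln(1/\varepsilon))$ rounds, but they store a second vector [9–11]. For linear time-invariant algorithms, a fixed-point argument shows that one state is not enough [12]. With unrestricted memory and strongly convex local costs, the optimal communication complexity over time-varying graphs is $\Theta(\chi\sqrt\kappa\ln(1/\varepsilon))$ [13]. Lower bounds for nonuniformly convex costs appear in [14], and a single-state lower bound for averaging appears in [15].

These results do not exclude a geometric rate for (1) with time-varying coefficients, and such coefficients can be powerful. They can replace momentum [16, 17], and negative step-sizes make gradient descent–ascent converge [18]. On a fixed known graph, they compute exact averages in finitely many rounds (see [19]), so one vector does give a geometric rate there.

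Our goal is to settle the question for time-varying graphs. We consider exact gradients, no constraint, smooth convex local costs, and a strongly convex average with $\kappa>2$. The contributions are as follows.

- (i) Every prescribed schedule of real gains and step-sizes that reaches accuracy $\varepsilon$ within $\varepsilon^{-o(1)}$ rounds needs $\Omega(\ln^2(1/\varepsilon))$ communications. Long steps, negative steps, negative gains, and local steps are all allowed. To our knowledge, no bound of this order was known.
- (ii) For quadratic costs, we determine the optimal rate, including its leading constant.
- (iii) On time-varying directed graphs, deterministic anonymous weight rules that do not depend on the costs obey the same barrier, and one such rule attains it in order.

*Organization.* Section 2 gives the model, Section 3 the results, and Section 4 the proofs. Section 5 concludes.

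*Notation.* Vectors are bold, and $J=\mathbf 1\mathbf 1^\top/N$. An $N\times N$ matrix acts blockwise on stacked vectors $\mathbf u=(\mathbf u_1,\dots,\mathbf u_N)$. These carry the inner product $\frac1N\sum_i\mathbf u_i^\top\mathbf v_i$ and its norm. The *disagreement* of $\mathbf u$ is $\|(I-J)\mathbf u\|$. Intervals of rounds consist of integers, and empty products equal $1$.

## 2. Problem Setup, Algorithm Description, and Assumptions

A network of $N$ agents seeks the solution $\mathbf u^*$ of

$$
\underset{\mathbf u\in\mathbb R^d}{\text{minimize}}\quad g(\mathbf u)=\frac1N\sum_{i=1}^Ng_i(\mathbf u),\tag{2}
$$

where only agent $i$ knows $g_i$. Throughout, $\chi>1$ and $\kappa>2$ are fixed.

*Assumption 1.* The network in round $t$ is an undirected graph with nonnegative edge weights. Its Laplacian $L(t)$ has all its eigenvalues on $\mathbf 1^\perp$ in $\Lambda=[1/\chi,1]$.

*Assumption 2.* Each $g_i$ is convex with a $1$-Lipschitz gradient, and $g$ is $(1/\kappa)$-strongly convex. As a normalization, $\|\mathbf u^*\|\le1$ and $\|\nabla g_i(\mathbf u^*)\|\le1$ for all $i$.

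*Definition 3.* A *one-vector method* with $\Gamma$ rounds is a list of real numbers $(a_t,\alpha_t)$, $0\le t<\Gamma$. Starting from $\mathbf u_i(0)=\mathbf 0$, it performs

$$
\mathbf u_i(t+1)=\mathbf u_i(t)-a_t\sum_jL_{ij}(t)\mathbf u_j(t)-\alpha_t\nabla g_i(\mathbf u_i(t)).\tag{3}
$$

A round with $a_t\ne0$ is a *communication round*.

The list may depend on $\chi$, $\kappa$, and $\Gamma$, but not on the costs or on the graph sequence. Mixing before or after a gradient step corresponds to two rounds of (3), of which only one communicates.

*Definition 4.* The *error* of a run is $\big(\frac1N\sum_i\|\mathbf u_i(\Gamma)-\mathbf u^*\|^2\big)^{1/2}$. Let $E_\Gamma$ be the infimum, over one-vector methods with $\Gamma$ rounds, of the worst error over all $N$, $d$, graph sequences, and quadratic costs satisfying Assumptions 1 and 2.

The results involve two constants:

$$
A=\ln\frac{\chi+1}{\chi-1},\qquad B=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{4}
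$$

## 3. Main Results

We begin with the lower bound.

**Theorem 5.** *There are three graphs on eight nodes, satisfying Assumption 1, with the following property. Let $\varepsilon\to0$, and consider one-vector methods with $\Gamma$ rounds, where $\ln\Gamma=o(\ln(1/\varepsilon))$. Suppose that their error is at most $\varepsilon$ for all sequences of these graphs and all quadratic costs on $\mathbb R^2$ satisfying Assumption 2. Then the number of communication rounds is at least*

$$
(1-o(1))\,\frac{\ln^2(1/\varepsilon)}{2AB}.\tag{5}
$$

The constant in (5) cannot be improved.

**Theorem 6.** *For quadratic costs under Assumptions 1 and 2,*

$$
\lim_{\Gamma\to\infty}\frac{\ln(1/E_\Gamma)}{\sqrt\Gamma}=\sqrt{2AB}.\tag{6}
$$

*If all costs satisfying Assumption 2 are admitted, the optimal worst-case error is $\exp(-\Theta(\sqrt\Gamma))$.*

For large $\chi$ and $\kappa$, the coefficient $1/(2AB)$ is close to $\chi\sqrt\kappa/8$.

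We next return to directed graphs. Besides (1), we allow the update

$$
\mathbf u_i(t+1)=\mathbf u_i(t)+\sum_{j\in\mathcal N_i^{\rm in}(t)}w_{ij}(t)\big(\mathbf u_j(t)-\mathbf u_i(t)\big)-\alpha_i(t)\nabla g_i(\mathbf u_i(t)),\tag{7}
$$

which includes push-sum written in terms of its ratios. An *anonymous rule* computes the coefficients by a deterministic program that is the same, and starts in the same state, at every agent. The program sees the agent's degrees and the unordered auxiliary messages broadcast by its in-neighbors. It does not see the costs or the estimates, and $w_{ij}(t)$ depends on $j$ only through the auxiliary message of $j$.

**Corollary 7.** *Let $N=120$, $d=2$, and $\mathbf u_i(0)=\mathbf 0$. Over all sequences of strongly connected directed graphs and all costs satisfying Assumption 2, the best worst-case error of (1) or (7) with an anonymous rule is $\exp(-\Theta(\sqrt\Gamma))$. The lower bound already holds on unweighted, undirected, $28$-regular graphs.*

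For comparison, we record two known facts [11, 19] under our assumptions.

**Proposition 8.** *Let Assumptions 1 and 2 hold, and write $\nabla G(\mathbf u)=(\nabla g_i(\mathbf u_i))_i$.*

*(a) With $\mathbf z(0)=\mathbf 0$, $\mathbf v=\nabla G(\mathbf u)+\mathbf z$, and $\alpha=1/(20\kappa\chi^2)$, the two-vector method*

$$
\mathbf u(t+1)=(I-L(t))\mathbf u(t)-\alpha\mathbf v(t),\qquad\mathbf z(t+1)=\mathbf z(t)-L(t)\mathbf v(t)\tag{8}
$$

*converges geometrically.*

*(b) If $L(t)$ is constant and known, some schedule in (3) converges geometrically.*

Thus the barrier arises from the combination of one stored vector and a changing graph.

## 4. Analysis of Convergence Results

The lower bound rests on one observation. In every communication round, an accurate method must keep a certain product small: the disagreement left by the past, times the sensitivity of the output to that disagreement. This forces the significant gradient steps into bursts, separated by long runs of consensus.

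On our test problems, a burst of any length raises the degree of an error polynomial by at most one, much as a communication round does in the lower bounds of [20]. Chebyshev's inequality then counts the bursts. The main difficulty is that the coefficients are unbounded, so all approximation errors must be controlled in relative terms.

### 4.1. Conventions

Until the end of the proof of Theorem 5, we fix methods satisfying its hypothesis for the graphs defined in (16) below. Put $K=\ln(1/\varepsilon)$, and add idle rounds so that $\Gamma\ge K$.

Add also one round with $(a,\alpha)=(1,0)$ at each end. The first has no effect, and the last cannot increase the error. The number of communications changes by two, and still $\ln\Gamma=o(K)$. Set

$$
\gamma=\tfrac12(1-1/\chi),\qquad\eta=\Gamma^{-8},\qquad\omega=\exp\big(-\sqrt{K\ln\Gamma}\big).\tag{9}
$$

We write $X\lesssim Y$ if $X\le\Gamma^CY$. The constant $C$, and the constants in $O(\cdot)$, depend only on $\chi$ and $\kappa$. All statements are for sufficiently small $\varepsilon$. Every fixed positive power of $\omega$ is eventually smaller than every fixed power of $1/\Gamma$, while $\ln(1/\omega)=o(K)$.

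Call round $r$ *large* if $|\alpha_r|\ge\eta$, and *small* otherwise. For a curvature $h$, let $p_r=1-\alpha_rh$ and $P(r,j)=\prod_{r\le i<j}p_i$. We first choose $h$ so that large steps cannot cancel each other.

**Lemma 9.** *There is $h\in[1-1/\Gamma,1]$ such that $|p_r|\ge\Gamma^{-3}$ for all $r$, and*

$$
|P(r,j)-1|\gtrsim1+|P(r,j)|\quad\text{whenever }[r,j)\text{ contains a large round.}\tag{10}
$$

*Proof.* The inequality $|p_r|<\Gamma^{-3}$ forces $|\alpha_r|\ge1/2$. It therefore holds on a set of $h$ of measure at most $4\Gamma^{-3}$.

Let $[r,j)$ contain a large round, and put $\psi(h)=\ln|P(r,j)|$. The zeros of $P(r,j)$ split the range of $h$ into at most $\Gamma+1$ intervals. On each of them,

$$
\psi''(h)=-\sum_{r\le i<j}\frac{\alpha_i^2}{(1-\alpha_ih)^2}\le-\frac{\eta^2}4.
$$

Hence, on each, the set $\{|\psi|\le\Gamma^{-26}\}$ consists of at most two intervals of length at most $8\Gamma^{-13}/\eta=8\Gamma^{-5}$.

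All the exceptional sets together have measure $O(\Gamma^{-2})<1/\Gamma$. Outside them, $|P-1|\ge\big||P|-1\big|\ge(1+|P|)\tanh(\Gamma^{-26}/2)$. □

Fix this $h$. Let $\theta_r=\max_{\lambda\in\Lambda}|p_r-a_r\lambda|$ and $\Theta(r,j)=\prod_{r\le i<j}\theta_i$. Let $\lambda_r\in\Lambda$ minimize $|p_r-a_r\lambda|$. Then

$$
\theta_r\ge e^{-A}|p_r|,\qquad\theta_r-|p_r-a_r\lambda_r|\ge\gamma|a_r|.\tag{11}
$$

The first inequality follows by extrapolating $p_r-a_r\lambda$ from the endpoints of $\Lambda$ to $\lambda=0$. The second holds because its range on $\Lambda$ is an interval of length $2\gamma|a_r|$.

Call round $r$ *strong* if $|a_r|\ge\Gamma^{-2}|p_r|$, and *weak* otherwise. We use three facts without further comment.

- In a strong round, $1+|p_r|+\theta_r\lesssim|a_r|$.
- Over an interval of weak rounds, $\prod_i|p_i-a_i\lambda_i'|$ is within a factor $2$ of $\prod_i|p_i|$, for all $\lambda_i'\in[0,1]$.
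- Over an interval of small rounds, $\prod_ip_i=1+O(\Gamma\eta)$.

### 4.2. The Test Problems

For a parameter $\pi\in[1/(\kappa h),1]$, define a backward recursion by $x_\Gamma=y_\Gamma=1$ and

$$
x_r=p_rx_{r+1}-(1-\pi)a_r\lambda_rY_{r+1},\qquad y_r=y_{r+1}+\pi a_r\lambda_rY_{r+1},\qquad Y_r=x_r-y_r.\tag{12}
$$

For arbitrary $\lambda_r'\in\Lambda$, define a forward recursion by

$$
D_0=0,\qquad D_{r+1}=(p_r-a_r\lambda_r')D_r+p_r-1.\tag{13}
$$

Finally, put

$$
\Delta_r=\max_{\lambda'}|D_r|,\qquad W_r=|a_r|\Delta_r,\qquad Z_r=W_r|Y_{r+1}|.\tag{14}
$$

Here $\Delta_r$ measures disagreement and $Y_{r+1}$ measures sensitivity. Note that $\Delta_r$ and $W_r$ do not depend on $\pi$.

**Lemma 10.** *If $1/(\kappa h)\le\pi\le1-\Gamma^{-4}$, then*

$$
|\pi x_0+(1-\pi)y_0|\le\varepsilon,\qquad Z_r\lesssim\varepsilon\quad\text{for all }r.\tag{15}
$$

*Proof.* Index the agents by $(j,\sigma)$, where $j\in\{1,2,3,4\}$ and $\sigma=\pm1$. Define

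$$
(X\mathbf u)_{j,\sigma}=\sigma\Big(\mathbf u_{j,\sigma}-\tfrac14\sum_i\mathbf u_{i,\sigma}\Big),\qquad L_\lambda=\lambda(I-J),\qquad L^\times=L_{1-\gamma}+\tfrac\gamma2X.\tag{16}
$$

The three graphs of Theorem 5 are $L_{1/\chi}$, $L_1$, and $L^\times$. The last has the positive edge weights $(1-\gamma)/8$ and $(1-\gamma\pm\gamma)/8$. Its nonzero eigenvalues $1-\gamma$ and $1-\gamma\pm\gamma/2$ lie in $\Lambda$.

For quadratic costs, the final iterate is affine in each $L(t)$ separately. By convexity, the error bound therefore remains valid when every $L_\lambda$, $\lambda\in\Lambda$, is also allowed.

Choose orthogonal projections $\Pi_1,\dots,\Pi_4$ on $\mathbb R^2$ as follows.

- If $\pi\le1/2$, let $\Pi_1=\Pi_3$ and $\Pi_2=\Pi_4$ project onto the directions $(\sqrt\pi,\pm\sqrt{1-\pi})$.
- If $\pi>1/2$, let $\Pi_1,\Pi_2$ project onto $(\sqrt{2\pi-1},\pm\sqrt{2-2\pi})$, and let $\Pi_3=\Pi_4=I$.

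Their average is $\operatorname{diag}(\pi,\pi')$ with $\pi'\ge1/2$. Since $\kappa>2$, the local Hessians $h\Pi_j$ are admissible. Let $H$ be their block-diagonal matrix, and put $\mathbf e=(1,0)$.

The linear part of round $r$ on the graph $L_{\lambda_r}$ is the symmetric matrix $M_r=I-a_rL_{\lambda_r}-\alpha_rH$. Let $\boldsymbol\xi(r)=M_r\cdots M_{\Gamma-1}(\mathbf e,\dots,\mathbf e)$. Backward induction using (12) gives

$$
\boldsymbol\xi_{j,\sigma}(r)=x_r\Pi_j\mathbf e+y_r(I-\Pi_j)\mathbf e.
$$

First take $g_{j,\sigma}(\mathbf u)=\frac h2\|\Pi_j(\mathbf u+\mathbf e)\|^2$ and the graphs $L_{\lambda_r}$. The initial error vector is $\mathbf e$ at every agent. The first coordinate of the final mean error is thus $\pi x_0+(1-\pi)y_0$, which proves the first bound.

Next take $g_{j,\sigma}(\mathbf u)=\frac h2\|\Pi_j(\mathbf u+\sigma\mathbf e)\|^2$, for which $\mathbf u^*=\mathbf 0$. On the graphs $L_{\lambda_t'}$, the iterates are $\mathbf u_{j,\sigma}(t)=\sigma D_t\Pi_j\mathbf e$, and their mean is zero. Choose the $\lambda_t'$ with $t<r$ so that $|D_r|=\Delta_r$. Put $\lambda_r'=1-\gamma$, and $\lambda_t'=\lambda_t$ for $t>r$.

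Replacing the graph of round $r$ by $L^\times$ changes $\mathbf u_{j,\sigma}(r+1)$ by $-\frac\gamma2a_rD_r(\Pi_j\mathbf e-\pi\mathbf e)$. Pairing this change with $\boldsymbol\xi(r+1)$ shows that the first coordinate of the final mean becomes

$$
-\tfrac\gamma2\,\pi(1-\pi)\,a_rD_rY_{r+1}.
$$

Its modulus is at most $\varepsilon$, which proves the second bound. □

**Lemma 11.** *(a) If $r<j$, then $W_r\Theta(r+1,j)\le\Delta_j/\gamma$.*

*(b) If $r$ is the last strong round before $j$, then $|P(r,j)-1|\lesssim\Delta_j$.*

*Proof.* The quantity $D_j$ is affine in $\lambda_r'$, with slope $-a_rD_r\prod_{r<i<j}(p_i-a_i\lambda_i')$. Maximize the modulus of this slope over the other variables. Comparing the two endpoints of $\Lambda$ gives (a).

For (b), unroll (13):

$$
1+D_j=P(r,j)+P(r+1,j)p_rD_r-\sum_{r\le i<j}P(i+1,j)a_i\lambda_i'D_i.
$$

The rounds in $(r,j)$ are weak, and $|p_r|\lesssim|a_r|$. By (a), every term on the right except the first has modulus $\lesssim\Delta_j$. □

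### 4.3. Bursts and Runs

A *checkpoint* is a round that is both strong and small. Put two large rounds in the same group if no checkpoint lies between them. A *burst* is the interval from the first to the last member of a group. Number the bursts backward in time as $[f_k,\ell_k]$, $k=1,\dots,n$.

For $0\le k\le n$, *run* $k$ is the interval $(\ell_{k+1},f_k)$, where $f_0=\Gamma$ and $\ell_{n+1}=-1$. Each run consists of small rounds and contains a checkpoint. Let $t_k$ and $s_k$ be its first and last checkpoints. For $1\le k\le n$, the order in time is

$$
\ell_{k+1}<t_k\le s_k<f_k\le\ell_k<t_{k-1}.\tag{17}
$$

If $f_k<j\le t_{k-1}$, the last strong round before $j$ is either $s_k$ or a large round. Hence (10) and Lemma 11(b) give

$$
\Delta_j\gtrsim1\quad(f_k<j\le t_{k-1}),\qquad W_{t_{k-1}}\gtrsim1.\tag{18}
$$

Associate one linear factor with each burst:

$$
P_k=P(f_k,t_{k-1}+1),\qquad R_k(\pi)=\prod_{i=1}^k(1-\pi+\pi P_i).\tag{19}
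$$

Let $\Omega$ be the set of $\pi\in[1/(\kappa h),1]$ at distance at least $\Gamma^{-4}$ from $1$ and from every zero of $R_n$. Treating the cases $|P_k-1|\le1/2$ and $|P_k-1|>1/2$ separately, we obtain

$$
1+|P_k|\le5\Gamma^4|1-\pi+\pi P_k|\qquad(\pi\in\Omega).\tag{20}
$$

Let $B'=B+o(1)$ be the constant $B$ with $\kappa$ replaced by $\kappa h$.

**Lemma 12.** *For $0\le k\le n$, some $\pi_k\in\Omega$ satisfies $|R_k(\pi_k)|\ge\frac12e^{-B'k}$.*

*Proof.* We use two classical inequalities [21]. By Chebyshev's extremal property, a polynomial of degree at most $k$ with value $1$ at $0$ has maximum modulus $M\ge e^{-B'k}$ on $[1/(\kappa h),1]$. By Markov's inequality, its derivative there is $O(k^2M)$.

Thus $|R_k|\ge M/2$ on an interval of length at least a constant times $\Gamma^{-2}$. The complement of $\Omega$ has measure $O(\Gamma^{-3})$, so it cannot cover this interval. □

Put $\omega_k=\varepsilon e^{B'k}$, and let $k^*$ be the largest $k$ with $\omega_k\le\omega$. We prove by induction that, for $0\le k\le k^*$, we have $k<n$ and the following statement for all $\pi\in\Omega$:

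$$
(\mathrm H_k)\qquad(1-\Gamma^{-2})^{k+1}\le\frac{y_{t_k+1}}{R_k}\le(1+\Gamma^{-2})^{k+1},\qquad Z_r\le\sqrt\omega\,|R_k|\quad(\ell_{k+1}\le r\le t_k).\tag{21}
$$

There are no hidden constants in (21), so none can accumulate during the induction. At each stage, a single value of $\pi$ yields bounds on the numbers $W_r$. Since these do not depend on $\pi$, the bounds can then be used on all of $\Omega$.

Inside run $k$ we use adapted coordinates. For $\ell_{k+1}<r\le f_k$, define two products.

- Let $S_r=P(j,r)$, where $j$ is the last checkpoint of the run before $r$, or $j=\ell_{k+1}+1$ if there is none.
- Let $T_r=P(r,j+1)$, where $j$ is the first checkpoint of the run at or after $r$, or $j=f_k-1$ if there is none.

Both equal $1+O(\Gamma\eta)$. Put

$$
V_r=\pi S_rx_r+(1-\pi)y_r,\qquad U_r=x_r-T_ry_r.\tag{22}
$$

We also have

$$
|S_r-1|\lesssim\Delta_r.\tag{23}
$$

For $r>t_k$, this is Lemma 11(b). For $r\le t_k$, it follows from (18) if $k<n$, and from $S_0=1$ if $k=n$.

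### 4.4. The Induction

In the next two lemmas, $1\le k\le\min(n,k^*)$ and $(\mathrm H_{k-1})$ holds. We abbreviate $f=f_k$, $\ell=\ell_k$, $s=s_k$, $t=t_{k-1}$, and $q=y_{t+1}$. For $r\le t$, unrolling (12) gives

$$
\begin{aligned}
x_{r+1}&=P(r+1,t+1)(q+Y_{t+1})-(1-\pi)\sum_{r<j\le t}P(r+1,j)a_j\lambda_jY_{j+1},\\
y_{r+1}&=q+\pi\sum_{r<j\le t}a_j\lambda_jY_{j+1}.
\end{aligned}\tag{24}
$$

**Lemma 13.** *(a) All rounds in $(f,\ell)$ are weak.*

*(b) For $s\le r<\ell$, we have $W_r(1+|P(r+1,t+1)|)\lesssim\omega_k$.*

*(c) If $k<n$, then $t_k<s_k$ and $\Theta(t_k+1,s_k)\lesssim\omega_k$.*

*Proof.* Take $\pi=\pi_{k-1}$, so that $|q|\ge\varepsilon/(4\omega_k)$. By (15) and (18), $|Y_{t+1}|\lesssim\varepsilon$, and $|a_jY_{j+1}|\lesssim\varepsilon$ for $f<j\le t$.

Whenever (a) holds, the last strong round before any $j\in(f,\ell]$ is $s$ or $f$. Lemma 11(b) and (18) then give

$$
|P(f,j)|\lesssim\Delta_j\qquad(f<j\le\ell).\tag{25}
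$$

Let $s\le r<\ell$, and suppose that all rounds in $(\max(r,f),\ell)$ are weak. Write $P'=P(r+1,t+1)$. We claim that, for $r<j\le t$,

$$
W_r\big(1+|P(r+1,j)|\big)|a_jY_{j+1}|\lesssim\varepsilon+\varepsilon W_r(1+|P'|).\tag{26}
$$

If $j\le f$, then $|P(r+1,j)|\le2$, and $W_r\lesssim\Delta_j$ by Lemma 11(a). The left side is therefore $\lesssim Z_j\lesssim\varepsilon$. If $j>f$, only the term containing $P(r+1,j)$ needs attention, and there are three cases.

- If $j>\ell$, then $|P(r+1,j)|\le2|P'|$.
- If $j\le\ell$ and $r\ge f$, then $W_r|P(r+1,j)|\lesssim\Delta_j$ by Lemma 11(a).
- If $j\le\ell$ and $r<f$, then $|P(r+1,j)|\lesssim\Delta_j$ by (25).

Together with (15), each case gives (26).

Now subtract the two equations in (24) and multiply by $W_r$. We obtain

$$
W_r|P'-1||q|\lesssim\varepsilon+\varepsilon W_r(1+|P'|).
$$

The product $P'$ includes the large round $\ell$, so (10) applies. Since $\varepsilon/|q|\le4\omega$, the last term can be absorbed on the left. This proves (b) for this $r$.

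If $(f,\ell)$ contained a strong round, we could take $r$ to be the last one. We would get $W_r\lesssim\omega$, whereas (18) gives $W_r\gtrsim1$. This proves (a), and hence (b) for every $r$.

If $k<n$, then $W_{t_k}\gtrsim1$ by (18), while $W_s\lesssim\omega_k$ by (b). Thus $t_k<s$. Lemma 11(a) now gives $\Theta(t_k+1,s)\lesssim\Delta_s\lesssim W_s\lesssim\omega_k$. □

**Lemma 14.** *For every $\pi\in\Omega$,*

$$
Z_f\lesssim\sqrt\omega\,|R_k|,\qquad|p_fx_{f+1}-y_{f+1}|\lesssim|R_k|,\qquad V_f=(1-\pi+\pi P_k)\,q\,\big(1+O(\Gamma^{-3})\big).\tag{27}
$$

*Proof.* We first show that $Z_r\le\sqrt\omega\,|R_{k-1}|$ for $f\le r\le t$. For $r\ge\ell$, this is part of $(\mathrm H_{k-1})$.

Let $f\le r<\ell$, and assume the bound on $(r,t]$. By (18), both $|Y_{t+1}|$ and the numbers $|a_jY_{j+1}|$, $r<j\le t$, are $\lesssim\sqrt\omega\,|q|$. Hence (24) and $|p_\ell|\ge\Gamma^{-3}$ give

$$
|y_j|\le2|q|\quad(r<j\le t+1),\qquad|x_\ell|\le2|P(\ell,t+1)||q|.
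$$

In the weak rounds $j\in(r,\ell)$, write (12) as

$$
x_j=\big(p_j-(1-\pi)a_j\lambda_j\big)x_{j+1}+(1-\pi)a_j\lambda_jy_{j+1}.
$$

Unrolling this relation yields

$$
|Y_{r+1}|\le4|q|\Big(1+|P(r+1,t+1)|+\sum_{r<j<\ell}|P(r+1,j)||a_j|\Big).
$$

By Lemma 11(a), $W_r|P(r+1,j)||a_j|\lesssim W_j$. Lemma 13(b) therefore gives $Z_r\lesssim\omega|q|$, which completes this backward induction.

Next apply (24) with $r=f$. Use (25) for $j\le\ell$, and $|P(f,j)|\le2|P_k|$ for $j>\ell$. We obtain

$$
|p_fx_{f+1}-P_kq|+|y_{f+1}-q|\lesssim\sqrt\omega\,(1+|P_k|)|q|.
$$

By (20), $(1+|P_k|)|q|=O(\Gamma^4)|R_k|$. The first two assertions follow.

Finally, (12) and (22) give

$$
V_f=\pi S_fp_fx_{f+1}+(1-\pi)y_{f+1}-\pi(1-\pi)(S_f-1)a_f\lambda_fY_{f+1}.
$$

The last term has modulus $\lesssim Z_f$ by (23), and $S_f=1+O(\Gamma^{-7})$. This proves the third assertion. □

It remains to pass through a run.

**Lemma 15.** *Let $0\le k\le\min(n,k^*)$, and assume $(\mathrm H_{k-1})$ if $k\ge1$. Then $k<n$, and $(\mathrm H_k)$ holds.*

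*Proof.* Write $f=f_k$ and $s=s_k$. By Lemma 14, $V_f=(1+o(1))R_k$ on $\Omega$. For $k=0$, we have instead $V_f=1=R_0$ and $Y_f=0$.

For a weak round $r$ of the run, (12) and (22) give

$$
\begin{aligned}
V_r&=V_{r+1}-\pi(1-\pi)(S_r-1)a_r\lambda_rY_{r+1},\\
U_r&=p_rU_{r+1}-a_r\lambda_r(1-\pi+\pi T_r)Y_{r+1}.
\end{aligned}\tag{28}
$$

For a checkpoint $r$, they give

$$
\begin{aligned}
V_r&=V_{r+1}+\pi(S_r-1)\big(p_rx_{r+1}-(1-\pi)a_r\lambda_rY_{r+1}\big),\\
U_r&=\big(p_r-a_r\lambda_r(1-\pi+\pi T_r)\big)Y_{r+1}.
\end{aligned}\tag{29}
$$

We have $|x_{r+1}|=O(|V_{r+1}|+|Y_{r+1}|)$. Hence, by (23), in both cases

$$
|V_r-V_{r+1}|\le O(\Gamma\eta)|V_{r+1}|+\Gamma^CZ_r.\tag{30}
$$

*Step 1: the parameter $\pi_k$.* Here $Z_r\lesssim\varepsilon\le2\omega|R_k|$. By (30), $|V_r|\ge|R_k|/2\ge\varepsilon/(4\omega)$ throughout the run. If $k=n$, this applies to $V_0=\pi x_0+(1-\pi)y_0$ and contradicts (15). Hence $k<n$.

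We claim that

$$
W_r|T_{r+1}-1|\lesssim\omega\qquad(\ell_{k+1}\le r<f).\tag{31}
$$

For $r\ge s$, this follows from Lemma 13(b) if $k\ge1$. If $k=0$, then $s=\Gamma-1$ and $T_\Gamma=1$, so it is trivial.

For $r<s$, let $r'$ be the first checkpoint after $r$. Unrolling (28) and (29) gives $|U_{r+1}|\lesssim\sum_{r<j\le r'}|a_jY_{j+1}|$. For these $j$, Lemma 11(a) gives $W_r\lesssim\Delta_j$. Thus $W_r|U_{r+1}|\lesssim\varepsilon$ by (15). Moreover,

$$
(T_{r+1}-1)y_{r+1}=Y_{r+1}-U_{r+1},\qquad|V_{r+1}|\le2|y_{r+1}|+2|Y_{r+1}|.
$$

It follows that $W_r|T_{r+1}-1||V_{r+1}|\lesssim\varepsilon$, which proves (31).

*Step 2: an arbitrary $\pi\in\Omega$.* By (22), $|y_r|=O(|V_r|+|U_r|)$. Therefore

$$
|Y_r-U_r|\le O(\Gamma\eta)|U_r|+O(1)\,|T_r-1||V_r|.\tag{32}
$$

Substitute (32) into (28) and (29). The coefficient of $|U_{r+1}|$ is at most $|p_r-a_r\lambda_r|+O(\Gamma^3\eta)|a_r|$. By (11), we obtain

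$$
|U_r|\le\phi_r|U_{r+1}|+O(\Gamma^2)|a_r||T_{r+1}-1||V_{r+1}|,\qquad\phi_r=\theta_r-\tfrac\gamma2|a_r|.\tag{33}
$$

Unroll (33) from $r+1$ to $f$, where $U_f=Y_f$, and multiply by $W_r$. By Lemma 11(a), the forcing term of round $j$ contributes $\lesssim W_j|T_{j+1}-1||V_{j+1}|$. Using (31) and (32), we find

$$
Z_r\lesssim\omega\max_{r<j\le f}|V_j|+W_r\Theta(r+1,f)|Y_f|\prod_{r<j<f}\frac{\phi_j}{\theta_j}\qquad(\ell_{k+1}\le r<f).\tag{34}
$$

The last term vanishes if $k=0$. Suppose that $k\ge1$. Then $W_r\Theta(r+1,f)\lesssim\omega$. For $r\ge s$, this follows from Lemma 13(b). For $r<s$, Lemma 11(a) bounds the product by $O(\Delta_s\theta_s)\lesssim W_s\lesssim\omega$.

Lemma 11(a) also gives $W_r\Theta(r+1,f)\lesssim\Delta_f$. Apply these two bounds to the two parts of

$$
Y_f=(p_fx_{f+1}-y_{f+1})-a_f\lambda_fY_{f+1}.
$$

By (27), the result is

$$
W_r\Theta(r+1,f)|Y_f|\lesssim\omega|R_k|+Z_f\lesssim\sqrt\omega\,|R_k|.\tag{35}
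$$

Furthermore, $|a_j|/\theta_j\ge|p_j|/\theta_j-1\ge\ln(|p_j|/\theta_j)$. Consequently,

$$
\frac{\phi_j}{\theta_j}\le\exp\Big(-\frac{\gamma|a_j|}{2\theta_j}\Big)\le\min\Big\{1,\Big(\frac{\theta_j}{|p_j|}\Big)^{\gamma/2}\Big\}.
$$

The last product in (34) is thus at most $1$. For $r\le t_k$, it is $\lesssim\omega^{\gamma/2}$ by Lemma 13(c).

For every $k\ge0$, a backward induction on $r$ using (30), (34), and (35) now gives $V_r=V_f(1+O(\Gamma^{-6}))$ throughout the run. For $\ell_{k+1}\le r\le t_k$, it follows that

$$
Z_r\lesssim\big(\omega+\omega^{(1+\gamma)/2}\big)|R_k|.
$$

This implies the second part of $(\mathrm H_k)$.

Finally, $W_{t_k}\gtrsim1$ gives $|Y_{t_k+1}|\lesssim\sqrt\omega\,|R_k|$. Hence $y_{t_k+1}=V_f(1+O(\Gamma^{-6}))$. Together with (27), or with $V_f=1$ when $k=0$, this proves the first part. □

### 4.5. Proofs of the Main Results

*Proof of Theorem 5.* By Lemma 15 and induction, $n>k^*$ and $(\mathrm H_k)$ holds for all $k\le k^*$.

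Let $m_k$ be the number of communication rounds in run $k$. In such a round, $\theta_r\ge e^{-A}|p_r|$ by (11). In every other round, $\theta_r=|p_r|$. Lemma 13(c) therefore gives

$$
\tfrac12e^{-Am_k}\le\Theta(t_k+1,s_k)\lesssim e^{-K+B'k}\qquad(1\le k\le k^*).
$$

The runs are disjoint, $k^*=(1+o(1))K/B$, and $\ln\Gamma=o(K)$. Hence

$$
\sum_{k=1}^{k^*}m_k\ge\frac1A\sum_{k=1}^{k^*}\big(K-B'k-O(\ln\Gamma)\big)=(1-o(1))\frac{K^2}{2AB}.\qquad\square
$$

*Proof of Theorem 6.* Suppose that $E_\Gamma<e^{-\beta\sqrt\Gamma}$ along a subsequence. Theorem 5 with $\varepsilon=e^{-\beta\sqrt\Gamma}$ gives $\Gamma\ge(1-o(1))\beta^2\Gamma/(2AB)$. Thus $\beta\le\sqrt{2AB}$.

For the converse, we combine nested consensus [7, 8] with Chebyshev steps [16]. Fix $m$ such that $B_m=B-(\ln2)/m>0$. Cycle through the reciprocals of the zeros of the degree-$m$ Chebyshev polynomial on $[1/\kappa,1]$. These step-sizes are at most $\kappa$, and one cycle of centralized steps contracts by $2e^{-Bm}$. Therefore any $j$ consecutive steps have a linear part of norm at most $C_me^{-B_mj}$.

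Stage $k$ consists of one gradient round with $a=0$, followed by $n_k=\lceil Bk/A\rceil+n_0$ rounds with $a=2\chi/(\chi+1)$ and $\alpha=0$. Each of the latter preserves the mean and contracts the disagreement by $e^{-A}$.

Let $e_k$ be the distance of the mean from $\mathbf u^*$ after stage $k$, and let $\delta_k$ be the disagreement. The mean takes a centralized step, perturbed by at most $\kappa\delta_{k-1}$. Thus

$$
e_k\le C_me^{-B_mk}+\kappa C_m\sum_{j=1}^ke^{-B_m(k-j)}\delta_{j-1},\qquad
\delta_k\le e^{-An_k}\big(\delta_{k-1}+\kappa(1+e_{k-1}+\delta_{k-1})\big).
$$

If $\delta_j\le e^{-Bj}$ for all $j<k$, the first inequality gives $e_k\le C'e^{-B_mk}$, with $C'$ independent of $k$ and $n_0$. For a sufficiently large constant $n_0$, the second gives $\delta_k\le e^{-Bk}$. Both bounds thus hold for all $k$.

The first $k$ stages take $Bk^2/(2A)+O(k)$ rounds. Hence the lower limit in (6) is at least $B_m\sqrt{2A/B}$. Letting $m\to\infty$ proves (6).

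For nonquadratic costs, use the constant step-size $2\kappa/(\kappa+1)$. A centralized step then contracts by $(\kappa-1)/(\kappa+1)$, and the same argument gives error $e^{-c\sqrt\Gamma}$ for some $c>0$. The lower bound is inherited from quadratic costs. □

*Proof of Corollary 7.* Take $\chi=2$ in (16) and multiply the edge weights of the three graphs by $32$. The weights then lie in $\{2,3,4\}$, and the weighted degrees lie in $\{14,18,24,28\}$.

Replace each node by $15$ agents with the same cost, indexed by $\mathbb Z_{15}$. Replace an edge of weight $w$ by the bipartite graph with shifts $0,\dots,w-1$. Inside each class, add a circulant graph that raises the degree to $28$. The resulting graphs are connected and $28$-regular. On vectors that are constant on classes, their Laplacians act as $32$ times the original ones.

On $28$-regular graphs, an anonymous rule has the same state at every agent, whatever the sequence. Hence (1) and (7) reduce to (3) with prescribed coefficients, and Theorem 5 gives the lower bound.

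For the upper bound, let stage $k$ consist of one gradient step of size $1$ and $k$ rounds of push-sum, with the push-sum weights reset to $1$. By [4, Lemma 1], the ratios approach the average of their initial values with error at most $C\rho^k$ times the size of those values. Here $C$ and $\rho<1$ depend only on $N$ and $d$. Since the ratios are convex combinations of the initial values, we may measure those values from $\mathbf u^*$.

Let $e_k$ be the distance of this average from $\mathbf u^*$, and let $\delta_k$ be the largest deviation from it at the end of the stage. Then

$$
e_k\le(1-1/\kappa)e_{k-1}+2\delta_{k-1},\qquad\delta_k\le C'\rho^k(1+e_{k-1}+\delta_{k-1}).
$$

Both sequences decay geometrically in $k$, and $k$ stages take $O(k^2)$ rounds. □

*Proof of Proposition 8.* In (8), the mean of $\mathbf z$ stays zero, and

$$
\mathbf v(t+1)=(I-L(t))\mathbf v(t)+\nabla G(\mathbf u(t+1))-\nabla G(\mathbf u(t)).
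$$

Let $e$ be the distance of the mean of $\mathbf u$ from $\mathbf u^*$. Let $\delta$ and $\nu$ be the disagreements of $\mathbf u$ and $\mathbf v$. After one round,

$$
e^+\le(1-\tfrac\alpha\kappa)e+\alpha\delta,\qquad\delta^+\le(1-\tfrac1\chi)\delta+\alpha\nu,\qquad\nu^+\le(1-\tfrac1\chi)\nu+\delta+\alpha(e+\delta+\nu).
$$

For the stated $\alpha$, the quantity $e+4\chi\delta+\nu/(2\kappa)$ contracts by a fixed factor. This proves (a).

For (b), use as gains the reciprocals of the nonzero eigenvalues of the Laplacian, with $\alpha=0$. These at most $N-1$ rounds compute the exact mean. Performing them after each gradient round reproduces centralized gradient descent. □

## 5. Conclusion

We have determined the best worst-case rate that prescribed gains and step-sizes can give the distributed gradient method over time-varying graphs. For smooth convex costs with a strongly convex average and $\kappa>2$, it is $\exp(-\Theta(\sqrt\Gamma))$. For quadratic costs, the exponent is asymptotic to $\sqrt{2AB\Gamma}$. Thus the extra logarithm in the communication cost of nested consensus is unavoidable for the update (3), and no schedule can replace the second vector of gradient tracking.

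The lower bound concerns the last iterate and coefficients that do not depend on the data. Its test problems have singular local Hessians. It does not cover randomized or adaptive schedules, running averages kept in additional memory, or local costs with a common positive modulus of strong convexity. These cases, and the exact exponent for nonquadratic costs, are left open.

## Data Availability

This study is theoretical and uses no data.
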